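# On exact rates of convergence for sample average approximations of Lipschitz stochastic programmes with random prices

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the sample average approximation of a stochastic programme over an arbitrary compact subset of $\mathbb R^n$, whose integrand is Lipschitz continuous with a square-integrable constant. Its errors are averaged over a linear price term that has a density of bounded variation. The bias of the optimal value and the expected optimality gap are then at most an explicit constant times $1/N$, for every sample size $N$. If the density is also continuous, the optimality gap and the second order term of the optimal value admit a common expansion. It yields their limit distribution, their exact constant in mean and an exact law of the iterated logarithm. No convexity, differentiability, uniqueness, growth condition or constraint qualification is needed. The constant is an integral against the Hessian measure of the optimal value function, and it may be carried entirely by a Lebesgue null set of prices. No decision rule achieves a smaller constant locally uniformly in the distribution. For multistage problems with $T$ random stages, independent prices, fixed feasible sets and Lipschitz coupling, we deduce that $O(\epsilon^{-(T+1)})$ scenarios give an expected optimality gap of at most $\epsilon$.

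**Keywords** Stochastic programming · Sample average approximation · Bias · Optimality gap · Law of the iterated logarithm · Hessian measure

## 1 Introduction

All random variables below are defined on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Our subject is the family of stochastic programmes

$$v(p):=\min_{x\in\mathcal X}\{f(x)-p^\top x\},\qquad f(x):=f_0(x)+\mathbb E[h(x,\xi)],\tag{1}$$

indexed by a price vector $p\in\mathbb R^n$. Here $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $f_0$ is continuous, $\xi$ is a random vector, and $h$ is measurable in $\xi$ and Lipschitz continuous in $x$. The set $\mathcal X$ may, for instance, encode integrality constraints. Given i.i.d. copies $\xi_1,\xi_2,\dots$ of $\xi$, the *sample average approximation* (SAA) of (1) is

$$\hat v_N(p):=\min_{x\in\mathcal X}\{\hat f_N(x)-p^\top x\},\qquad \hat f_N(x):=f_0(x)+\frac1N\sum_{i=1}^Nh(x,\xi_i).\tag{2}$$

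We take the price to be random, with density $\rho$, and independent of the sample. This situation arises when one sample is reused as prices change, and at the inner nodes of a scenario tree. It also describes a smoothed analysis of a single instance, with $\rho$ a Gaussian density centred at the nominal price.

Let $x^*(p)$ and $\hat x_N^*(p)$ be measurable selections of optimal solutions of (1) and (2). Write $\Gamma_p(x):=f(x)-p^\top x-v(p)$ for the optimality gap in (1), and $\widehat\Gamma_{N,p}(x)$ for its analogue in (2). We study

$$\mathcal G_N:=\int\Gamma_p(\hat x_N^*(p))\rho(p)\,dp,\qquad \mathcal B_N:=\int\widehat\Gamma_{N,p}(x^*(p))\rho(p)\,dp.\tag{3}$$

The first quantity is the loss from implementing the SAA solution. The second is the averaged second order term of the optimal value, because

$$\hat v_N(p)-v(p)=(\hat f_N-f)(x^*(p))-\widehat\Gamma_{N,p}(x^*(p)).$$

In particular, $\mathbb E[\mathcal B_N]=\int(v-\mathbb E[\hat v_N])\rho\,dp$ is the averaged bias.

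For a fixed price, the general theory controls such errors through $\|\hat f_N-f\|_\infty$. Shapiro (1991) derives the limit distribution of the optimal value at the scale $1/\sqrt N$. Banholzer et al (2022) use the law of the iterated logarithm (LIL) in Banach spaces to obtain the rates $O(b_N)$ almost surely and $o(b_N)$ in mean, where $b_N:=\sqrt{2\log\log N/N}$. Nguyen et al (2026) extend this approach to discontinuous integrands. When there are several optimal solutions, the bias can indeed be of order $1/\sqrt N$.

The classical expansions at the scale $1/N$ require much more. Shapiro (2000) assumes a smooth integrand, a unique solution, quadratic growth and a second order regular feasible set. In regular problems, bias and expected gap have the same leading term, which is the principle behind the criterion of Akaike (1974). Banholzer et al (2022) point out that second order conditions often fail in two-stage problems, and they leave second order almost sure rates open. For linear integrands, Yang and Yuan (2026) determine the local minimax gap at a given price. Its order depends on the local geometry and need not be a power of $N$.

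Averaging is known to help in special cases. Bias of order $1/N$ appears in nested simulation under smoothness assumptions (Gordy and Juneja, 2010; Hu et al, 2020), and margin conditions give fast rates in contextual linear optimisation (Hu et al, 2022). Random linear terms stabilise minimisers in online learning, for linear losses (Abernethy et al, 2014) and for nonconvex ones (Suggala and Netrapalli, 2020). Areces et al (2026) use them to find stationary points of convex stochastic problems. Finally, the averaged optimal value, as a function of $f$, is the Kantorovich functional of optimal transport. Its second derivative is known for finite $\mathcal X$ under nondegeneracy conditions (Kitagawa et al, 2019) and for smooth strongly convex $f$ (see, e.g., Delalande and Mérigot, 2023). We are not aware of a second order theory, deterministic or statistical, for general compact sets and Lipschitz integrands.

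This paper provides such a theory, as summarised in Table 1.

| | from $\lVert\hat f_N-f\rVert_\infty$ | this paper |
|---|---|---|
| in distribution | $O_{\mathbb P}(1/\sqrt N)$ | $N\mathcal G_N\to\frac12\lVert\Pi Z\rVert^2$ |
| in mean | $O(1/\sqrt N)$ | $N\,\mathbb E[\mathcal G_N]\to\kappa$ |
| almost surely | $O(b_N)$ | $\limsup N\mathcal G_N/\log\log N=\lambda$ |

Table 1: Rates for $\mathcal G_N$ when $h$ has a square-integrable Lipschitz constant and $\rho$ is continuous and of bounded variation. The same statements hold for $\mathcal B_N$. The Gaussian element $Z$, the projection $\Pi$ and the finite constants $\kappa,\lambda$ are defined in Section 3.

These results concern averages, and they cannot be obtained by integrating fixed-price limits. If $\mathcal X$ is finite and $h$ is bounded, the bias is exponentially small at almost every price, and yet $\kappa$ is typically positive. In general, $\kappa$ has three parts. The first is the integral of the classical constant. The second comes from prices with tied solutions and involves an isotonic regression of the noise along the tie. The third comes from a null set of prices at which the solution is unique.

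Two difficulties have to be overcome. The integrand may be nondifferentiable at the solutions that matter, and the Lipschitz constant of $\hat f_N-f$ need not tend to zero. We treat the first by an oscillation estimate on the graph of the subdifferential of $-v$, and the second by Gaussian comparison.

Section 2 collects the tools. Section 3 proves a finite-sample bound, a deterministic expansion and the main result, Theorem 3. Section 4 treats lower bounds, gap estimation and multistage problems. Section 5 evaluates the constant in three examples, and Section 6 concludes.

## 2 Convex Functions and Probability in Banach Spaces

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(p,r)$ and $\bar{\mathbb B}(p,r)$ for open and closed balls, $\operatorname{Lip}(\varphi)$ for the Lipschitz constant, and $\operatorname{osc}(\varphi;A):=\sup_A\varphi-\inf_A\varphi$. Unless stated otherwise, $C$ denotes constants that depend only on $n$. Let $R$ be the radius of a ball containing $\mathcal X$. Translating $\mathcal X$ leaves all gaps unchanged, so we assume $\mathcal X\subset\bar{\mathbb B}(0,R)$.

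### 2.1 The Hessian Measure of the Optimal Value

Let $S(p)$ be the solution set of (1), and put $u:=-v$. The function $u$ is convex and $R$-Lipschitz, with $\partial u(p)=\operatorname{conv}S(p)$. Solutions are therefore unique for almost every $p$, and (3) does not depend on the selections. For $\psi\in C(\mathcal X)$, Danskin's theorem gives

$$\max_{x\in\mathcal X}\{p^\top x-f(x)+t\psi(x)\}=u(p)+t\max_{S(p)}\psi+o(t),\qquad t\downarrow0.\tag{4}$$

The distributional Hessian of $u$ is a matrix-valued Radon measure. We write it as $M\mu$, where $\mu:=\Delta u\ge0$ and $M(p)$ is positive semidefinite with trace one. Define the Borel sets

$$U:=\{p:S(p)\text{ is a singleton}\},\qquad J:=\{p:\operatorname{conv}S(p)\text{ is a nondegenerate segment}\}.$$

The following facts are standard.

**Lemma 1** *The measure $\mu$ is concentrated on $U\cup J$. For all $p$ and $r>0$,*

$$\operatorname{diam}\partial u(\bar{\mathbb B}(p,r))\le Cr^{1-n}\mu(\mathbb B(p,4r)).\tag{5}$$

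*Proof* Subtract from $u$ a supporting affine function at $p$ to obtain $w\ge0$. Let $m(s)$ be the mean of $w$ over the sphere of radius $s$ about $p$. Then $m$ is convex and nondecreasing with $m(0)=0$. By the divergence theorem, $m'(s)=Cs^{1-n}\mu(\mathbb B(p,s))$ for almost every $s$. Hence $m(3r)\le Cr^{2-n}\mu(\mathbb B(p,4r))$. Jensen's inequality on balls of radius $r$ gives $w\le3^nm(3r)$ on $\bar{\mathbb B}(p,2r)$. The subgradients of $w$ on $\bar{\mathbb B}(p,r)$ thus have norm at most $3^nm(3r)/r$, which proves (5).

Since $m'\le2R$, we also have $\mu(\mathbb B(p,s))\le CRs^{n-1}$. So $\mu$ vanishes on sets of zero $(n-1)$-dimensional Hausdorff measure. The set where $\dim\partial u\ge2$ has Hausdorff dimension at most $n-2$ (Alberti et al, 1992), and it is empty if $n=1$. □

We also use the parametrisation of Minty (1962), see Alberti and Ambrosio (1999). Every $z\in\mathbb R^n$ has a unique decomposition $z=\mathsf p(z)+\mathsf x(z)$ with $\mathsf x(z)\in\partial u(\mathsf p(z))$, and both $\mathsf p$ and $\mathsf x$ are 1-Lipschitz. The map $\mathsf p$ is proper and onto, and its fibres $q+\partial u(q)$ are connected. Consequently, the preimage of a closed ball under $\mathsf p$ is compact and connected.

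### 2.2 Basic Inequalities and Limit Theorems

A *Lipschitz random function with bound $G_0$* is a $C(\mathcal X)$-valued measurable function $Y=Y(\cdot,\xi)$ such that $\mathbb E\|Y\|_\infty<\infty$, $\operatorname{Lip}(Y)\le G_0(\xi)$ and $\mathbb E[G_0^2]<\infty$. Let $\gamma_1,\gamma_2,\dots$ be standard normal variables and $\gamma$ a standard normal vector in $\mathbb R^n$, independent of each other and of the sample. With $Y_i:=Y(\cdot,\xi_i)$, put

$$\bar Y_N:=\frac1N\sum_{i=1}^N(Y_i-\mathbb EY),\qquad W_N:=\frac{\sqrt{2\pi}}N\sum_{i=1}^N\gamma_iY_i,\qquad s_N^2:=\frac{2\pi}{N^2}\sum_{i=1}^NG_0^2(\xi_i).$$

Symmetrisation with random signs, followed by Jensen's inequality and $\mathbb E|\gamma_1|=\sqrt{2/\pi}$, gives

$$\mathbb E[\Psi(\bar Y_N)]\le\mathbb E[\Psi(W_N)]\tag{6}$$

for every convex Lipschitz functional $\Psi$ on $C(\mathcal X)$.

Given the sample, $W_N(x)-W_N(y)$ is Gaussian with variance at most $s_N^2|x-y|^2$. The Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3) therefore yields

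$$\mathbb E_\gamma\sup_{x\in A}\{W_N(y)-W_N(x)-g(x)\}\le\mathbb E_\gamma\sup_{x\in A}\{s_N\gamma^\top(x-y)-g(x)\}\tag{7}$$

for $y\in A\subset\mathcal X$ and $g\in C(\mathcal X)$. Here $\mathbb E_\gamma$ is the expectation given the sample. This comparison with linear noise is of the same kind as the vector contraction inequality of Maurer (2016). We also use Dudley's bound: the expected supremum of a centred Gaussian process is at most a universal constant times $\int_0^d\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $d$ and $\mathcal N$ are the diameter and covering numbers in its canonical metric.

Next, let $X_1,X_2,\dots$ be i.i.d. and centred in a separable Banach space, with partial sums $\Sigma_N$. Suppose that $\mathbb E[g(X_1)^2]\le\sigma^2$ for all functionals $g$ of norm at most one. Einmahl and Li (2008) show that, with a universal constant $C$ and for all $y>0$,

$$\mathbb P\Big(\max_{k\le N}\|\Sigma_k\|\ge2\,\mathbb E\|\Sigma_N\|+y\Big)\le\exp\Big(-\frac{y^2}{3N\sigma^2}\Big)+\frac{CN\,\mathbb E\|X_1\|^3}{y^3}.\tag{8}$$

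By passing to a quotient and completing, (8) also holds for continuous seminorms.

In a separable Hilbert space, $\mathbb E\|X_1\|^2<\infty$ implies the central limit theorem (CLT) and the compact LIL (Ledoux and Talagrand, 1991, Chapters 8 and 10). The latter states that $\{\Sigma_N/(Nb_N)\}$ is almost surely relatively compact, with cluster set $\{\mathbb E[\zeta X_1]:\mathbb E[\zeta^2]\le1\}$. Moreover, $\{\|\Sigma_N\|^2/N\}$ is uniformly integrable, since it converges in distribution to a variable with the same mean.

## 3 Rates of Convergence

On the integrand we impose only the two basic conditions of Banholzer et al (2022).

(A1) $\mathbb E[h^2(x_0,\xi)]<\infty$ for some $x_0\in\mathcal X$.

(A2) $\operatorname{Lip}(h(\cdot,\xi))\le G(\xi)$ almost surely, where $G$ is measurable and $\mathbb E[G^2]<\infty$.

On the price density we use the following conditions.

(P1) $\rho$ has finite total variation $V$.

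(P2) $\rho$ is continuous.

For smooth densities, $V=\int|\nabla\rho|\,dp$. A Gaussian density with covariance $\sigma^2I$ satisfies both conditions, with $V\le\sqrt n/\sigma$.

### 3.1 A Finite-Sample Bound in Mean

For a perturbation $\varphi\in C(\mathcal X)$ of $f$, define

$$\Phi_p(\varphi):=\max_{x\in\mathcal X}\{\varphi(x^*(p))-\varphi(x)-\Gamma_p(x)\},\qquad\Phi(\varphi):=\int\Phi_p(\varphi)\rho(p)\,dp.$$

These functionals are nonnegative, convex and 2-Lipschitz on $C(\mathcal X)$, and they vanish at zero. With $\delta_N:=\hat f_N-f$ we have $\mathcal B_N=\Phi(\delta_N)$. Inserting $x=\hat x_N^*(p)$ in $\Phi_p(\alpha\delta_N)$ shows that

$$(\alpha-1)\,\mathcal G_N\le\Phi(\alpha\delta_N)-\alpha\,\Phi(\delta_N),\qquad\alpha>0.\tag{9}$$

Convexity gives, for $0<\theta<1$,

$$\frac{\Phi((1-\theta)\varphi)}{1-\theta}-\Phi\Big(-\frac\psi\theta\Big)\le\Phi(\varphi+\psi)\le(1-\theta)\,\Phi\Big(\frac{\varphi}{1-\theta}\Big)+\Phi\Big(\frac\psi\theta\Big).\tag{10}$$

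**Theorem 1** *Suppose that (A1), (A2) and (P1) hold. Then, for every $N$,*

$$\mathbb E[\mathcal B_N]\le\frac{\pi RV\,\mathbb E[G^2]}N,\qquad\mathbb E[\mathcal G_N]\le\frac{4\pi RV\,\mathbb E[G^2]}N.$$

*More generally, every Lipschitz random function $Y$ with bound $G_0$ satisfies*

$$\mathbb E[\Phi(\bar Y_N)]\le\pi RV\,\mathbb E[G_0^2]/N.\tag{11}$$

*Proof* By (6) and (7),

$$\mathbb E[\Phi_p(\bar Y_N)]\le\mathbb E[u(p+s_N\gamma)]-u(p).$$

For $\tau>0$ let $u_\tau:=\mathbb E[u(\cdot+\sqrt\tau\gamma)]$. This function is smooth and convex, with $|\nabla u_\tau|\le R$ and $\partial_\tau u_\tau=\frac12\Delta u_\tau$. Integration by parts gives $\int\rho\,\Delta u_\tau\,dp\le RV$, and hence $\int(u_\tau-u)\rho\,dp\le RV\tau/2$. Taking $\tau=s_N^2$, whose mean is $2\pi\mathbb E[G_0^2]/N$, proves (11). The choice $Y=h$ bounds $\mathbb E[\mathcal B_N]$. The choice $Y=2h$, together with (9) for $\alpha=2$, bounds $\mathbb E[\mathcal G_N]$. □

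Section 5.2 shows that these bounds are sharp in every dimension, up to a universal factor. Under (P1) and (P2), letting $\tau\downarrow0$ in the proof also gives $\int\rho\,d\mu\le RV$.

We need a deterministic counterpart. Put

$$\omega_p(r):=\max_{x\in\mathcal X}\{r|x-x^*(p)|-\Gamma_p(x)\}=\max_{|y|\le r}\{u(p+y)-u(p)-y^\top x^*(p)\},$$

so that $\Phi_p(\varphi)\le\omega_p(\operatorname{Lip}(\varphi))$.

**Lemma 2** *Under (P1), with $c_0:=n\sqrt{RV}$, we have*

$$\int\omega_p(r)\rho(p)\,dp\le c_0^2r^2,\qquad r>0.\tag{12}$$

*Moreover, for every $r$-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$,*

$$\Phi_p(\varphi)\le\operatorname{osc}\big(\varphi;\partial u(\bar{\mathbb B}(p,r))\big),\qquad\omega_p(r)\le Cr^{2-n}\mu(\mathbb B(p,4r)).\tag{13}$$

*Proof* For each $y$,

$$\int[u(p+y)+u(p-y)-2u(p)]\rho(p)\,dp=\int[u(p+y)-u(p)][\rho(p)-\rho(p+y)]\,dp\le RV|y|^2.$$

The function of $y$ in the definition of $\omega_p$ is convex and nonnegative. The ball $\bar{\mathbb B}(0,r)$ lies in the convex hull of the points $\pm\sqrt n\,re_j$, where $e_j$ are the coordinate vectors. So $\omega_p(r)$ is at most the sum of the $n$ corresponding second differences, and (12) follows.

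Let $u^*$ be the convex conjugate of $u$. Its domain is $\operatorname{conv}\mathcal X$, and $u^*\le f$ on $\mathcal X$. Let $\bar x$ minimise $u^*(x)-p^\top x+\varphi(x)$. Replacing $f$ by $u^*$ in $\Gamma_p$ and using the Fenchel–Young inequality, we obtain $\Phi_p(\varphi)\le\varphi(x^*(p))-\varphi(\bar x)$. The point $\bar x$ also minimises the convex function $u^*(x)-p^\top x+r|x-\bar x|$. Hence $\partial u^*(\bar x)$ meets $\bar{\mathbb B}(p,r)$, that is, $\bar x\in\partial u(\bar{\mathbb B}(p,r))$. This proves the first inequality in (13). The second follows by applying the first to linear functions and using (5). □

*Remark 1* The bounds (12) and $\int\rho\,d\mu\le RV$ do not use that $\rho$ has mass one. If $\chi$ is a smooth, slowly varying, compactly supported cut-off that equals one on a large ball, then $(1-\chi)\rho$ has arbitrarily small total variation. The contribution of this weight to $\int\rho\,d\mu$ and to $t^{-2}\Phi(t\varphi)$ is then arbitrarily small, uniformly in $t>0$ and in $\operatorname{Lip}(\varphi)\le L$.

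### 3.2 Second Order Expansion of the Averaged Optimal Value

In this subsection we assume (P1) and (P2). Consider the separable Hilbert space

$$\mathcal H:=L_2(U,\rho\mu;\mathbb R^n)\oplus L_2(J\times(0,1),\rho\mu\otimes ds).$$

For $p\in J$ write $\operatorname{conv}S(p)=[a_p,b_p]$, with the endpoints in lexicographic order. Given a Lipschitz function $\varphi$ on $\mathcal X$, extend its restriction to $S(p)$ to this segment by linear interpolation. Let $D_J\varphi(p,s)$ be the slope of the interpolant, per unit length, at $a_p+s(b_p-a_p)$.

Call $\varphi$ *smooth* if it is defined and continuously differentiable on $\mathbb R^n$ with bounded gradient. For such $\varphi$ put

$$D_U\varphi(p):=M(p)^{1/2}\nabla\varphi(x^*(p)),\qquad D\varphi:=(D_U\varphi,D_J\varphi)\in\mathcal H.\tag{14}$$

Let $\mathcal K\subset\mathcal H$ be the closed convex cone of elements whose second component is nondecreasing in $s$, and let $\Pi$ be the metric projection onto $\mathcal K$. It leaves the first component unchanged. In the second, it replaces the slope of a function by the slope of its greatest convex minorant (see, e.g., Natile and Savaré, 2009, Theorem 3.1). As for every closed convex cone, $\Pi$ is 1-Lipschitz and

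$$\|\Pi z\|=\sup\{\langle e,z\rangle:e\in\mathcal K,\ \|e\|\le1\}.\tag{15}$$

We say that $\varphi_k\to\varphi$ *boundedly* if the convergence is uniform on $\mathcal X$ and $\sup_k\operatorname{Lip}(\varphi_k)<\infty$.

**Theorem 2** *Let $f$ be continuous on the compact set $\mathcal X$, and suppose that (P1) and (P2) hold. Then (14) has a unique linear extension to all Lipschitz functions on $\mathcal X$ that maps boundedly convergent sequences to weakly convergent ones, with the corresponding limit. It satisfies $\|D\varphi\|^2\le RV\operatorname{Lip}(\varphi)^2$, and for every Lipschitz $\varphi$,*

$$\lim_{t\downarrow0}\frac{\Phi(t\varphi)}{t^2}=Q(\varphi):=\frac12\|\Pi D\varphi\|^2.\tag{16}$$

Thus $D\varphi$ is obtained by mollifying any Lipschitz extension of $\varphi$ and taking a weak limit. In particular, formula (14) remains valid at $\rho\mu$-almost every $p\in U$ for which the extension is differentiable at $x^*(p)$. The operator is related to the chain rule of Ambrosio and Dal Maso (1990), which we do not need.

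#### 3.2.1 Smooth Perturbations

**Proposition 1** *Formula (16) holds for smooth $\varphi$.*

*Proof* By homogeneity we may assume $|\nabla\varphi|\le1$. Consider the measures $m_t(dp):=t^{-2}\Phi_p(t\varphi)\,dp$, which are locally bounded as $t\downarrow0$ by (13). In view of Remark 1, it suffices to identify their vague limit.

For a continuous, compactly supported $\zeta\ge0$, Fubini's theorem gives $\int\zeta\,dm_t=\int k_t\,d\mu$, where

$$k_t(q):=\int_{|y|<4}\zeta(q+ty)\,\frac{t^{-1}\Phi_{q+ty}(t\varphi)}{t^{1-n}\mu(\mathbb B(q+ty,4t))}\,dy\tag{17}$$

and $0/0:=0$. By (13), the quotient is at most $C$.

*Step 1: prices with ties.* Fix $q\in J$, and put $\ell:=|b_q-a_q|$ and $\nu:=(b_q-a_q)/\ell$. Let $\psi$ be the greatest convex function on $[0,\ell]$ with $\psi(s)\le\varphi(a_q+s\nu)$ whenever $a_q+s\nu\in S(q)$. Then $|\psi'|\le1$.

Take $y$ with $|y|<4$ and $\tau:=y^\top\nu\ne0$. Every limit point of $x^*(q+ty)$ as $t\downarrow0$ lies in $S(q)$ and, by monotonicity of $\partial u$, maximises $y^\top x$ there. So it equals $b_q$ if $\tau>0$ and $a_q$ if $\tau<0$. Apply (4) at $q$ to the functions $y^\top x-\varphi(x)$ and $y^\top x$. The numerator in (17) then converges to

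$$\beta(\tau):=\begin{cases}\max_s\{\tau(s-\ell)-\psi(s)+\psi(\ell)\}=\int_0^\ell(\psi'-\tau)_+\,ds,&\tau>0,\\[2pt]\max_s\{\tau s-\psi(s)+\psi(0)\}=\int_0^\ell(\tau-\psi')_+\,ds,&\tau<0.\end{cases}$$

This function vanishes for $|\tau|\ge1$, and $\int\beta\,d\tau=\frac12\int_0^\ell(\psi')^2ds$.

The functions $z\mapsto(u(q+tz)-u(q))/t$ converge locally uniformly to $\max\{a_q^\top z,b_q^\top z\}$. Their Laplacians therefore converge vaguely to $\ell$ times the surface measure on $\nu^\perp$. So the denominator in (17) converges to $\ell A(\tau)>0$, where $A(\tau)$ is the $(n-1)$-dimensional volume of $\nu^\perp\cap\mathbb B(y,4)$.

The slice $\{y\in\mathbb B(0,4):y^\top\nu=\tau\}$ has the same volume $A(\tau)$. Dominated convergence now gives

$$k_t(q)\to\frac{\zeta(q)}\ell\int\beta\,d\tau=\zeta(q)\,j(q),\qquad j(q):=\frac1{2\ell}\int_0^\ell(\psi')^2ds.$$

On $U$ we have $\limsup k_t\le C\zeta$. By Lemma 1 and dominated convergence, every vague limit point of $m_t$ is thus of the form $m=(j\mathbf 1_J+g\mathbf 1_U)\mu$ with a bounded density $g$.

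*Step 2: prices with a unique solution.* For a linear function $l(x)=\eta^\top x$, we have $\Phi_p(tl)=u(p-t\eta)-u(p)+t\eta^\top\nabla u(p)$ almost everywhere. For infinitely differentiable $\zeta$ it follows that

$$t^{-2}\int\zeta(p)\Phi_p(tl)\,dp=\int u(p)\,\frac{\zeta(p+t\eta)-\zeta(p)-t\eta^\top\nabla\zeta(p)}{t^2}\,dp\to\frac12\int\zeta\,\eta^\top M\eta\,d\mu.$$

Fix $q\in U$ and $\epsilon>0$, and choose $\eta:=\nabla\varphi(x^*(q))$. Take a ball about $x^*(q)$ on which $|\nabla\varphi-\eta|\le\epsilon$. By compactness and uniqueness, there is an open neighbourhood $O$ of $q$ such that, for $p\in O$ and small $t$, this ball contains $x^*(p)$ and all maximisers in $\Phi_p(t\varphi)$ and $\Phi_p(tl)$.

Each such maximiser $x$ satisfies $\Gamma_p(x)\le t|x-x^*(p)|$, and therefore $t|x-x^*(p)|\le\omega_p(2t)$. Hence

$$|\Phi_p(t\varphi)-\Phi_p(tl)|\le\epsilon\,\omega_p(2t)\le C\epsilon\,t^{2-n}\mu(\mathbb B(p,8t)),\qquad p\in O.$$

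The measures $t^{-n}\mu(\mathbb B(p,8t))\,dp$ converge vaguely to $C\mu$. Thus $|g-\frac12\eta^\top M\eta|\le C\epsilon$, and so $|g-\frac12|D_U\varphi|^2|\le C\epsilon$, $\mu$-almost everywhere on $O\cap U$. Countably many such sets $O$ cover $U$, and $\epsilon$ is arbitrary. Therefore $g=\frac12|D_U\varphi|^2$. The limit point $m$ is unique, and $\int\rho\,dm=Q(\varphi)$. □

#### 3.2.2 Lipschitz Perturbations

Smooth functions are not dense in the Lipschitz norm. We show that they are dense for the weaker quantity $[\varphi]\ge0$ defined by

$$[\varphi]^2:=\limsup_{t\downarrow0}\,2t^{-2}\max\{\Phi(t\varphi),\Phi(-t\varphi)\}.$$

The right-hand side is finite by (12), and it is convex, even and homogeneous of degree two. Hence $[\cdot]$ is a seminorm.

**Lemma 3** *If $\varphi_k\to0$ boundedly, there are $\psi_k\in\operatorname{conv}\{\varphi_j:j\ge k\}$ with $[\psi_k]\to0$.*

*Proof* We first show that, for an $L$-Lipschitz function $\varphi$ on $\mathbb R^n$ and a compact set $K$,

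$$\limsup_{t\downarrow0}\,t^{-2}\int_K\Phi_p(\pm t\varphi)\,dp\le CL\int_{K'}|\nabla(\varphi\circ\mathsf x)|\,dz,\qquad K':=K+\bar{\mathbb B}(0,R+1).\tag{18}$$

Put $w:=\varphi\circ\mathsf x$, $r:=tL\le\frac12$ and $o_r(z):=\operatorname{osc}(w;\bar{\mathbb B}(z,2r))$. The set $E:=\mathsf p^{-1}(\bar{\mathbb B}(p,r))$ is compact and connected, and $\mathsf x(E)=\partial u(\bar{\mathbb B}(p,r))$.

Choose a maximal $r$-separated subset $\{z_i\}$ of $E$. Since $w(E)$ is an interval, its length is at most $\sum_i\operatorname{osc}(w;\bar{\mathbb B}(z_i,r))$. The $i$-th term is at most $o_r(z)$ for every $z\in\mathbb B(z_i,r/2)$. These smaller balls are disjoint, and $|\mathsf p(z)-p|\le2r$ on them. Thus

$$\operatorname{osc}\big(\varphi;\partial u(\bar{\mathbb B}(p,r))\big)\le Cr^{-n}\int\mathbf 1_{\{|\mathsf p(z)-p|\le2r\}}\,o_r(z)\,dz.$$

Integrating over $p\in K$ and using (13), we get $\int_K\Phi_p(\pm t\varphi)\,dp\le Ct\int_{K'}o_r\,dz$. Now $o_r/r\le4L$, and $o_r/r\to4|\nabla w|$ almost everywhere by Rademacher's theorem. This proves (18).

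Extend each $\varphi_k$ to $\mathbb R^n$ without increasing its Lipschitz constant or its supremum norm. The functions $\varphi_k\circ\mathsf x$ tend to zero uniformly and have uniformly bounded gradients. These gradients therefore tend to zero weakly in $L_2(e^{-|z|}dz)$. By Mazur's lemma, there are convex combinations $\psi_k$ of the required form for which the convergence is strong. The claim follows from (18) and Remark 1. □

*Proof of Theorem 2* Let $\varphi$ be Lipschitz on $\mathcal X$. Extension and mollification give smooth $\varphi_k\to\varphi$ boundedly, with $|\nabla\varphi_k|\le\operatorname{Lip}(\varphi)$. This already shows that the extension of $D$ is unique. By Lemma 3, after taking convex combinations we may also assume $[\varphi_k-\varphi]\to0$.

Proposition 1 gives $\|D_U\psi\|\le[\psi]$ for smooth $\psi$. So $D_U$ extends linearly to all Lipschitz functions, with the same inequality, and $D_U\varphi_k\to D_U\varphi$ strongly. The map $D_J$ is already defined. Both components are pointwise bounded by $\operatorname{Lip}(\varphi)$, which gives the norm bound.

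Suppose that $\psi_k\to0$ boundedly and that $D_U\psi_k$ converges weakly along a subsequence. Lemma 3, applied to that subsequence, shows that the limit is zero. Hence $D_U\psi_k\to0$ weakly. The interpolants of $\psi_k$ tend to zero uniformly with bounded slopes, so $D_J\psi_k\to0$ weakly as well.

For $p\in J$, the convex minorants associated with $\varphi_k$ converge uniformly to that of $\varphi$. Their slopes are bounded and converge almost everywhere. Therefore $Q(\varphi_k)\to Q(\varphi)$. Finally, apply (10) to $t\varphi_k$ and $t(\varphi-\varphi_k)$. By Proposition 1, all limit points of $t^{-2}\Phi(t\varphi)$ lie between

$$(1-\theta)Q(\varphi_k)-\theta^{-2}[\varphi-\varphi_k]^2\quad\text{and}\quad\frac{Q(\varphi_k)}{1-\theta}+\theta^{-2}[\varphi-\varphi_k]^2.$$

Letting $k\to\infty$ and then $\theta\downarrow0$ proves (16). □

*Remark 2* If $Y$ is a Lipschitz random function, then $DY$ is a square-integrable random element of $\mathcal H$ and $\mathbb E[DY]=D\,\mathbb E[Y]$. Indeed, $\langle e,D\,\cdot\rangle$ is continuous on each closed set $\{\operatorname{Lip}\le L\}\subset C(\mathcal X)$, which gives measurability. By the strong law of large numbers, $N^{-1}\sum_iY_i\to\mathbb EY$ boundedly and $N^{-1}\sum_iDY_i\to\mathbb E[DY]$, almost surely. Weak continuity identifies the two limits.

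### 3.3 Exact Rates in Distribution, in Mean and Almost Surely

Let $\widetilde Y:=h(\cdot,\xi)-\mathbb E[h(\cdot,\xi)]$, and let $Z$ be a centred Gaussian element of $\mathcal H$ with the covariance of $D\widetilde Y$. Define

$$\kappa:=\frac12\,\mathbb E\|\Pi Z\|^2,\qquad\lambda:=\sup\big\{\mathbb E\langle e,D\widetilde Y\rangle^2:e\in\mathcal K,\ \|e\|\le1\big\}.$$

**Theorem 3** *Suppose that (A1), (A2), (P1) and (P2) hold, and let $\mathcal E_N$ denote either $\mathcal B_N$ or $\mathcal G_N$. Then*

$$\mathcal E_N=\frac12\Big\|\Pi\Big(\frac1N\sum_{i=1}^ND\widetilde Y_i\Big)\Big\|^2+r_N,\tag{19}$$

*where $\mathbb E|r_N|=o(1/N)$ and $r_N=o(b_N^2)$ almost surely. Moreover:*

*a) $N\mathcal E_N$ converges in distribution to $\frac12\|\Pi Z\|^2$.*

*b) $N\,\mathbb E[\mathcal E_N]\to\kappa$.*

*c) Almost surely, the sequence $\{N\mathcal E_N/\log\log N\}$ is bounded and has cluster set $[0,\lambda]$.*

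The proof approximates $\widetilde Y$ by random functions with finitely many values. The remainder is small after $D$ is applied, although its Lipschitz constant need not be small. The next two lemmas show that this suffices. Both assume (P1) and (P2).

**Lemma 4** *Let $Y^k$, $k\in\mathbb N$, be centred Lipschitz random functions with a common bound $G_0$ and with $\mathbb E\|DY^k\|^2\to0$. Then*

$$\lim_{k\to\infty}\limsup_{N\to\infty}N\,\mathbb E[\Phi(\bar Y_N^k)]=0.$$

*Proof* In this proof $C$ may also depend on $c_0$ and $\mathbb E[G_0^2]$. Write $Y=Y^k$ and $t=N^{-1/2}$, fix $\Lambda>0$, and put

$$A_p:=\{x\in\mathcal X:\Gamma_p(x)\le\Lambda t|x-x^*(p)|\},\qquad d_p:=\frac{\omega_p(2\Lambda t)}{\Lambda t}.$$

On $A_p$ we have $|x-x^*(p)|\le d_p$ and $\Gamma_p(x)\le\Lambda td_p$. By (12), $\int d_p\,\rho\,dp\le4c_0^2\Lambda t$.

By (6), it suffices to bound $\mathbb E[\Phi(W_N)]$. We have $\Phi_p(W_N)\le I_p+I_p'$, where $I_p$ and $I_p'$ are the suprema of the expression defining $\Phi_p(W_N)$ over $A_p$ and over $(\mathcal X\setminus A_p)\cup\{x^*(p)\}$, respectively.

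Apply (7) to $I_p'$, with $y=x^*(p)$, and put $\eta_N:=s_N|\gamma|/t$. The supremum on the right of (7) vanishes if $\eta_N\le\Lambda$, and it is at most $\omega_p(t\eta_N)$ otherwise. Hence

$$N\int\mathbb E[I_p']\rho\,dp\le c_0^2\sup_N\mathbb E\big[\eta_N^2\mathbf 1_{\{\eta_N>\Lambda\}}\big]=:\epsilon(\Lambda).$$

The sequence $\{\eta_N^2\}$ converges in $L_1$ and does not depend on $k$. So $\epsilon(\Lambda)\to0$ as $\Lambda\to\infty$.

For $I_p$, define the envelope $F_p(\xi):=\max_{x\in A_p}|Y(x,\xi)-Y(x^*(p),\xi)|\le G_0(\xi)d_p$. Let $\hat F_p$ be its root mean square over the sample. In the canonical metric of $W_N$, the set $A_p$ has diameter at most $Ct\hat F_p$ and covering numbers at most $(1+2s_Nd_p/\epsilon)^n$. Dudley's bound and $\log(1+x)\le x$ give $\mathbb E_\gamma[I_p]\le C(s_Nd_p\,t\hat F_p)^{1/2}$. Since $\mathbb E[\hat F_p^2]\le d_p\mathbb E[G_0F_p]$, we obtain

$$\mathbb E[I_p]\le Ct\,d_p^{3/4}\,\big(\mathbb E[G_0F_p]\big)^{1/4}.$$

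Hölder's inequality then yields

$$N\int\mathbb E[I_p]\rho\,dp\le C\Lambda^{3/4}\big(\mathbb E[G_0H_t]\big)^{1/4},\qquad H_t:=t^{-1}\int F_p\,\rho\,dp\le4c_0^2\Lambda G_0.$$

Fix $\xi$. For every $\alpha>0$, the definition of $\Phi_p$ gives

$$\alpha tF_p\le\Phi_p(\alpha tY)+\Phi_p(-\alpha tY)+\Lambda td_p.$$

By Theorem 2, $\limsup_{t\downarrow0}H_t\le\alpha\|DY\|^2+4c_0^2\Lambda^2/\alpha$. The infimum over $\alpha$ is $4c_0\Lambda\|DY\|$. The reverse Fatou lemma now shows that

$$\limsup_{N\to\infty}N\,\mathbb E[\Phi(\bar Y_N^k)]\le\epsilon(\Lambda)+C\Lambda\big(\mathbb E[G_0\|DY^k\|]\big)^{1/4}.$$

Let $k\to\infty$ and then $\Lambda\to\infty$. □

**Lemma 5** *Every centred Lipschitz random function $Y$ satisfies, almost surely,*

$$\limsup_{N\to\infty}\Phi(\bar Y_N)/b_N^2\le36\,\mathbb E\|DY\|^2.$$

*Proof* Let $G_0$ be a bound for $Y$. For $t>0$, define a continuous seminorm on $C(\mathcal X)$ by

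$$\|\varphi\|_t:=\inf\{\alpha>0:\Phi(t\varphi/\alpha)\le t^2\text{ and }\Phi(-t\varphi/\alpha)\le t^2\}.$$

By (12) and Theorem 2, $\|\varphi\|_t\le c_0\operatorname{Lip}(\varphi)$ and $\limsup_{t\downarrow0}\|\varphi\|_t\le\|D\varphi\|$. By convexity, $\|\varphi\|_t<t$ implies $\Phi(\varphi)\le t^2$, and for all $\alpha>0$,

$$\|\varphi\|_t\le\alpha+\alpha t^{-2}\big(\Phi(t\varphi/\alpha)+\Phi(-t\varphi/\alpha)\big).$$

Taking $\alpha=N^{-1/2}$ and using (11), we find $\sup_t\mathbb E\|N\bar Y_N\|_t=O(\sqrt N)$.

Fix $\sigma>0$ with $\sigma^2>\mathbb E\|DY\|^2$, and put $N_k:=2^k$ and $t_k:=6\sigma b_{N_k}$. The reverse Fatou lemma gives $\mathbb E\|Y\|_{t_k}^2\le\sigma^2$ for large $k$. Since $\mathbb E[G_0^2]<\infty$,

$$\sum_kN_k\,\mathbb P(G_0>\sqrt{N_k})<\infty,\qquad\sum_kN_k^{-1/2}\,\mathbb E\big[G_0^3\mathbf 1_{\{G_0\le\sqrt{N_k}\}}\big]<\infty.\tag{20}$$

For $i\le N_k$, replace $Y_i$ by $Y_i\mathbf 1_{\{G_0(\xi_i)\le\sqrt{N_k}\}}$. By the first series, this almost surely changes nothing for large $k$. We have $N_k\mathbb E[G_0\mathbf 1_{\{G_0>\sqrt{N_k}\}}]=O(\sqrt{N_k})$. So recentring moves the partial sums by $O(\sqrt{N_k})$ in $\|\cdot\|_{t_k}$, and the recentred sum still has expected seminorm $O(\sqrt{N_k})$.

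Apply (8) to the recentred variables, with $y=2\sigma N_kb_{N_k}$. The exponential term equals $(\log N_k)^{-8/3}$, and the other term is summable by (20). By the Borel–Cantelli lemma, almost surely for large $k$,

$$\max_{N\le N_k}\|N\bar Y_N\|_{t_k}\le3\sigma N_kb_{N_k}.$$

For $N_k/2<N\le N_k$ this gives $\|\bar Y_N\|_{t_k}<t_k$, and hence $\Phi(\bar Y_N)\le t_k^2\le36\sigma^2b_N^2$. Let $\sigma^2$ decrease to $\mathbb E\|DY\|^2$ along a sequence. □

*Proof of Theorem 3* For a sequence of real random variables, define the subadditive quantity

$$\mathcal L(E_N):=\limsup_{N\to\infty}N\,\mathbb E|E_N|+\operatorname*{ess\,sup}\limsup_{N\to\infty}|E_N|/b_N^2.$$

Call the sequence *negligible* if $\mathcal L(E_N)=0$. Let $Y$ be any centred Lipschitz random function, with bound $G_0$. By Remark 2 and the LIL in $\mathcal H$,

$$\mathcal L(\|D\bar Y_N\|^2)\le2\,\mathbb E\|DY\|^2.\tag{21}$$

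We claim that $\Phi(\bar Y_N)-Q(\bar Y_N)$ is negligible.

Suppose first that $Y$ takes finitely many values. On their linear span, the convex functions $t^{-2}\Phi(t\,\cdot)$ converge to $Q$ pointwise, and hence locally uniformly. With a Euclidean norm on the span, we thus have $|\Phi(\varphi)-Q(\varphi)|\le|\varphi|^2\epsilon(\varphi)$, where $\epsilon$ is bounded by (12) and tends to zero as $\varphi\to0$. The claim follows from the finite-dimensional LIL and the uniform integrability of $N|\bar Y_N|^2$.

In general, choose increasing finite $\sigma$-algebras $\mathcal F_k$ that generate $\sigma(\xi)$, and put $Y^{(k)}:=\mathbb E[Y\mid\mathcal F_k]$. By Remark 2, $DY^{(k)}=\mathbb E[DY\mid\mathcal F_k]\to DY$ in $L_2$. The functions $Y-Y^{(k)}$ have the common bound $G_0+\sup_k\mathbb E[G_0\mid\mathcal F_k]$, which is square-integrable by Doob's inequality.

Write $\bar Y_N=\varphi_N+\psi_N$, where $\varphi_N$ is the sample mean of $Y^{(k)}$. For $0<\theta\le\frac12$, the Lipschitz property of $\Pi$ gives

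$$|Q(\bar Y_N)-Q(\varphi_N)|\le\theta\|D\varphi_N\|^2+\theta^{-1}\|D\psi_N\|^2.$$

Combine this with (10) and the case already proved. Up to a negligible sequence,

$$|\Phi(\bar Y_N)-Q(\bar Y_N)|\le2\theta\|D\varphi_N\|^2+\theta^{-1}\|D\psi_N\|^2+\Phi(\psi_N/\theta)+\Phi(-\psi_N/\theta).$$

Apply $\mathcal L$ and let $k\to\infty$. By (21) and Lemmas 4 and 5, the result is at most $4\theta\,\mathbb E\|DY\|^2$. Letting $\theta\downarrow0$ proves the claim.

The choice $Y=\widetilde Y$ gives (19) for $\mathcal B_N$. The choices $Y=(1\pm\theta)\widetilde Y$, inserted in (9) with $\alpha=1\pm\theta$, give

$$(1-\theta)Q(\delta_N)\le\mathcal G_N\le(1+\theta)Q(\delta_N)$$

up to negligible sequences. By (21), letting $\theta\downarrow0$ proves (19) for $\mathcal G_N$.

Statements a) and b) follow from the CLT in $\mathcal H$ and the uniform integrability of $N\|D\delta_N\|^2$. For c), note that

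$$NQ(\delta_N)/\log\log N=\|\Pi(D\delta_N/b_N)\|^2.$$

By the compact LIL, this sequence is almost surely bounded. Its cluster set is the image under $\|\Pi\cdot\|^2$ of the compact convex set $\{\mathbb E[\zeta D\widetilde Y]:\mathbb E[\zeta^2]\le1\}$. This image is an interval containing zero. By (15) and the Cauchy–Schwarz inequality, its maximum is $\lambda$. □

*Remark 3* Suppose that $h(\cdot,\xi)$ is smooth with $|\nabla_xh|\le G$, and let $\Sigma(x)$ be the covariance matrix of $\nabla_xh(x,\xi)$. The contribution of $U$ to $\kappa$ is then

$$\frac12\int_U\operatorname{tr}\big(M(p)\Sigma(x^*(p))\big)\rho(p)\,d\mu(p).$$

The absolutely continuous part of $\mu$ contributes the integral of the classical constant $\frac12\operatorname{tr}(\nabla^2u\,\Sigma)$. The singular part of $\mu$ on $U$, and all of $J$, give additional terms.

## 4 Further Implications

### 4.1 A Lower Bound for Arbitrary Decision Rules

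A *decision rule* is a sequence of measurable maps $y_N(p,\xi_1,\dots,\xi_N)\in\mathcal X$. For a distribution $P'$ of $\xi$, let $\mathcal R_N(P')$ be the expected optimality gap of $y_N$, averaged over $\rho$, when $P'$ governs both the problem and the sample. Let $\mathcal P_{N,K}$ consist of the distributions with a density $1+s/\sqrt N$, $|s|\le K$, relative to the law of $\xi$.

**Theorem 4** *Suppose that (A1), (A2), (P1) and (P2) hold. Then every decision rule satisfies*

$$\sup_{K>0}\,\liminf_{N\to\infty}\,\sup_{P'\in\mathcal P_{N,K}}N\,\mathcal R_N(P')\ge\kappa.$$

The proof expresses a Bayes risk as a Jensen gap, as Yang and Yuan (2026) do for linear problems at a fixed price.

*Proof* Take $\mathcal F_k$ as in the proof of Theorem 3. Let $s=(s_1,\dots,s_d)$ be an orthonormal basis of the centred $\mathcal F_k$-measurable functions. For $\vartheta\in\mathbb R^d$ put $\varphi_\vartheta:=\mathbb E[\vartheta^\top s(\xi)\widetilde Y]$ and $q(\vartheta):=Q(\varphi_\vartheta)$. With $t=N^{-1/2}$, the density $1+t\vartheta^\top s$ changes $f$ into $f+t\varphi_\vartheta$. The optimality gap of a point $y$ then becomes

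$$\Gamma_p(y)+t\varphi_\vartheta(y)-t\varphi_\vartheta(x^*(p))+\Phi_p(t\varphi_\vartheta).$$

Give $\vartheta$ the prior $\mathcal N(0,\tau^2I)$ conditioned on $|\vartheta|\le m$. For large $N$, the resulting distributions lie in $\mathcal P_{N,K}$ with a fixed $K$. Let $\bar\vartheta_N$ be the posterior mean. The first three terms above are affine in $\vartheta$, so their posterior expectation is at least $-\Phi_p(t\varphi_{\bar\vartheta_N})$. Since (16) holds locally uniformly in $\vartheta$, the Bayes risk multiplied by $N$ is at least

$$\mathbb E[q(\vartheta)]-\mathbb E[q(\bar\vartheta_N)]+o(1).$$

Put $w_N:=t\sum_is(\xi_i)$. As $s$ is bounded, the log-likelihood at $\vartheta'$ equals $\vartheta'^\top w_N-|\vartheta'|^2/2+o_{\mathbb P}(1)$, uniformly in $|\vartheta'|\le m$. Also, $w_N$ converges in distribution to $\vartheta+g$, with $g$ standard normal in $\mathbb R^d$ and independent of $\vartheta$. So the bounded sequence $\bar\vartheta_N$ converges in distribution to $\mathbb E[\vartheta\mid\vartheta+g]$.

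As $m\to\infty$, this conditional mean converges in distribution to $\tau^2(1+\tau^2)^{-1/2}g$. Its fourth moments stay bounded by Jensen's inequality. By the homogeneity of $q$, the lower bound therefore tends to

$$\Big(\tau^2-\frac{\tau^4}{1+\tau^2}\Big)\mathbb E[q(g)]=\frac{\tau^2}{1+\tau^2}\,\mathbb E[q(g)].$$

Finally, $D\varphi_g$ is Gaussian with the covariance of $\mathbb E[D\widetilde Y\mid\mathcal F_k]$. Thus $Z$ has the law of $D\varphi_g$ plus an independent Gaussian element whose second moment vanishes as $k\to\infty$. Hence $\mathbb E[q(g)]\to\kappa$. Let $\tau\to\infty$ and $k\to\infty$. □

### 4.2 Estimating the Optimality Gap

Mak et al (1999) estimate the gap of a candidate by its gap in an independently sampled problem. Suppose, as in Section 4.2.1 of Banholzer et al (2022), that the candidate $\bar x_N(p)$ is itself an SAA solution from another sample of size $N$.

**Corollary 1** *Under the assumptions of Theorem 3,*

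$$\mathbb E\int\widehat\Gamma_{N,p}(\bar x_N(p))\rho\,dp=\frac{2\kappa}N+o\Big(\frac1N\Big),\qquad\int\big(\mathbb E[2\hat v_{2N}-\hat v_N]-v\big)\rho\,dp=o\Big(\frac1N\Big).$$

*Proof* The left-hand sides equal $\mathbb E[\mathcal G_N]+\mathbb E[\mathcal B_N]$ and $\mathbb E[\mathcal B_N]-2\,\mathbb E[\mathcal B_{2N}]$, respectively. Apply Theorem 3b). □

Whenever $\kappa>0$, the usual estimator thus overstates the averaged expected gap by a factor that tends to two. Extrapolation removes the leading term of the averaged bias.

### 4.3 Multistage Problems

Consider decisions $x_j\in\mathcal X_j$, $j=0,\dots,T$, in fixed compact subsets of $\bar{\mathbb B}(0,R)$. The initial cost $g_0(x_0)$ is continuous. At stage $j\ge1$ one observes $(\zeta_j,p_j)$, chooses $x_j$ and pays

$$g_j(x_{j-1},x_j,\zeta_j)-p_j^\top x_j.$$

Each $g_j$ is bounded, measurable, continuous in $x_j$ and $L$-Lipschitz in $x_{j-1}$. The random vectors $\zeta_j$ may be arbitrarily dependent. The prices are i.i.d., independent of the $\zeta_j$ and square-integrable, with a density satisfying (P1). Under conditional sampling, every node at stage $j-1$ receives $N_j$ conditionally independent successors, each with its own subtree.

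**Corollary 2** *In this setting, the optimal initial decision of the sampled problem has expected optimality gap at most*

$$LR\sqrt{\frac{2\pi n}{N_1}}+\pi RVL^2\sum_{j=2}^T\frac1{N_j}.$$

*Proof* Let $F_j(x_{j-1})$ be the expected cost-to-go from stage $j$, given the history. Let $\hat F_j$ be its sampled version and $\bar F_j$ the conditional mean of $\hat F_j$. Given the history, $\hat F_j$ is an average of $N_j$ i.i.d. $L$-Lipschitz functions. We claim that

$$0\le F_j-\bar F_j\le\beta_j:=\pi RVL^2\sum_{i>j}1/N_i.$$

For $j=T$ the difference is zero. For $j<T$, condition on $\zeta_1,\dots,\zeta_j$ and fix $x_{j-1}$. The price $p_j$ is independent of $\hat F_{j+1}$. By Theorem 1 with $f_0=g_j(x_{j-1},\cdot,\zeta_j)$, replacing $\hat F_{j+1}$ by $\bar F_{j+1}$ raises the expected optimal value of stage $j$ by an amount in $[0,\pi RVL^2/N_{j+1}]$. Replacing $\bar F_{j+1}$ by $F_{j+1}$ raises it by an amount in $[0,\beta_{j+1}]$. The claim follows by backward induction.

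The expected gap of the initial decision is therefore at most $\beta_1+\mathbb E\max_{\mathcal X_0}(\bar F_1-\hat F_1)$. By (6) and (7), the last term is at most $LR\sqrt{2\pi n/N_1}$. □

An expected gap of at most $\epsilon$ is thus reached with $N_1=O(\epsilon^{-2})$ and $N_j=O(T/\epsilon)$ for $j\ge2$. For fixed $T$, the tree has $O(\epsilon^{-(T+1)})$ scenarios. The general analysis of Shapiro (2006), which makes no assumption on prices, uses order $\epsilon^{-2}$ successors per node and hence order $\epsilon^{-2T}$ scenarios, up to logarithms.

## 5 Illustration

### 5.1 The Newsvendor Problem

Let $\mathcal X=[0,x_u]$, $f_0=0$ and $h(x,\xi)=-r\min(x,\xi)$, so that $-p$ is the unit cost. Let the nonnegative demand have an arbitrary distribution function $F$. Then $f'=-r(1-F)$ almost everywhere, and $\mu$ is the image under $f'$ of Lebesgue measure on $\mathcal X$. Hence $\|D\varphi\|^2=\int_0^{x_u}\rho(f'(x))\varphi'(x)^2dx$.

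For $p\in J$, the interior of $S(p)$ carries no demand, so $\widetilde Y$ is almost surely affine on $S(p)$. Therefore $\Pi Z=Z$, and

$$\kappa=\frac{r^2}2\int_0^{x_u}\rho\big(-r(1-F(x))\big)\,F(x)(1-F(x))\,dx.$$

If the demand has a positive density, $\mu$ is absolutely continuous. If it takes finitely many values, $\kappa$ comes entirely from $J$. If $F$ is continuous, strictly increasing and singular, then $J$ is empty and $\kappa$ comes entirely from the singular part of $\mu$ on $U$. In the last two cases $u''=0$ almost everywhere, so the classical constant integrates to zero.

### 5.2 Sharpness of the Finite-Sample Bound

Let $\mathcal X=\{\pm R/\sqrt n\}^n$, $f_0=0$ and $h(x,\xi)=R\xi_x/\sqrt n$, with independent random signs $\xi_x$. Then (A2) holds with $G=1$. Let $\rho$ be the density of $\mathcal N(0,\sigma^2I)$.

Here $u(p)=R\|p\|_1/\sqrt n$. The measure $\mu$ is carried by the coordinate hyperplanes, and $\int\rho\,d\mu=\sqrt{2/\pi}\,R\sqrt n/\sigma$. At each $p\in J$ two neighbouring vertices are tied, and the slope of $\widetilde Y$ between them has variance $1/2$. Thus

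$$\kappa=\frac{R\sqrt n}{\sigma\sqrt{8\pi}}\ge\frac{RV}{\sqrt{8\pi}}.$$

In every dimension, the bias bound of Theorem 1 is asymptotically attained up to a factor below 16.

### 5.3 The Role of the Projection

Let $\mathcal X=\{-1,0,1\}$, $f_0=0$, $h(\pm1,\xi)=0$ and $h(0,\xi)=\xi$, where $\xi$ has mean zero and variance one. Then $\mu$ is a point mass of size two at the origin, and $S(0)=\mathcal X$.

The interpolant of $\delta_N$ has slopes $\bar\xi_N$ and $-\bar\xi_N$, where $\bar\xi_N$ is the sample mean. The projection keeps them if $\bar\xi_N<0$ and replaces them by zero otherwise. The limit in Theorem 3a) is therefore $\rho(0)\min(\gamma_1,0)^2$. If $\rho(0)>0$, it has an atom of mass $1/2$ at zero, so it is not a quadratic form in a Gaussian element.

## 6 Conclusion

Once the errors are averaged over a price with a continuous density of bounded variation, the Lipschitz assumptions of the first order theory of the SAA suffice for a second order theory. The optimality gap and the second order term of the optimal value share one expansion, which determines their behaviour in distribution, in mean and almost surely. No decision rule improves on the resulting constant locally uniformly.

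Our results make no assertion about an individual price, and Theorem 4 is a lower bound only. We have also not treated discontinuous integrands, sampled constraints, or a distribution of $\xi$ that depends on the price.
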